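# Hardness of Robust Submodular Partitioning below 1 − 1/e with Three Knapsack Constraints, and below 1/2 with Block-Specific Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust submodular partitioning asks for $m$ disjoint blocks whose smallest value under a monotone submodular function is as large as possible. With a constant number of knapsack constraints, one block can be chosen within a factor $1-1/e-\epsilon$ of optimal. We prove that this guarantee does not extend to many blocks. Under one cardinality constraint and two further knapsack constraints with weights written in binary, it is NP-hard to achieve any constant ratio above $\frac{2(e-1)}{3e-2}\approx0.558$, even for weighted coverage functions. When every block has its own coverage function (the submodular Santa Claus problem), the same method gives NP-hardness above $\frac{e-1}{2e-1}\approx 0.387$, without any constraint. The strongest earlier bounds we know of are $1-1/e$ and $1/2$, respectively.

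For a common function, we also remove the dependence on $m$ from the known algorithmic guarantees. We obtain the ratio $\frac{1-\epsilon}{p+6}$ for $p$-systems and, with randomization, $\frac{1-1/e}{5}-\epsilon$ for a matroid together with a constant number of knapsack constraints.

## 1 Introduction

Splitting a data set into representative mini-batches, or dividing goods fairly, leads to a max-min problem: no block should be poor. Applications also restrict the size, cost or composition of each block. Wang, Zhou, Lavania and Bilmes [18] formulated this as *constrained robust submodular partitioning*. They obtained a constant ratio for one matroid, and ratios of order $1/m$ for a knapsack or an intersection of matroids.

Their general algorithm is built from a greedy procedure for selecting a single feasible set. This raises a basic question: is making every block good harder than making one block good? For the constraints where one block can be selected with ratio $1-1/e$, we know of no earlier result that rules out the same ratio for $m$ blocks.

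We show that partitioning is strictly harder, and that the loss need not grow with $m$.

1. **A common function.** With a cardinality constraint and two more knapsack constraints, the ratio $0.559$ is NP-hard to achieve (Theorem 1). For $m=1$, the ratio $0.632$ is achievable.
2. **Block-specific functions.** Without constraints, the ratio $0.388$ is NP-hard to achieve (Theorem 2). As an approximation factor, this raises the hardness of submodular max-min allocation from $2$ to $2.58$.
3. **Ratios independent of $m$.** For a common function, a local search handles $p$-systems, as well as a matroid with a constant number of knapsacks (Theorem 3).

Both reductions rest on one idea. A submodular function cannot make two resources perfect complements, since one of them must carry at least half of their joint value. But if one resource is a hard coverage instance, an efficient algorithm extracts only a $1-1/e$ fraction of its value. A block can then be forced to use both resources even when its target is low. Chaining such blocks makes one decision consume arbitrarily many resources, which encodes a hard packing problem.

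## 2 Related Work

**A common function.** Without constraints, Barman and Krishnamurthy [3] obtained the ratio $\frac{1-1/e}{3}$, Ghodsi et al. [14] obtained $1/3$, and Boehmer [6] obtained $2/5$. The hardness bound $1-1/e$ follows from Khot et al. [15].

Wang et al. [18] proved the ratios $\frac{1-1/e}{5}$ for a matroid, $\frac1{m+p+1}$ for $p$ matroids, and $\big(m+\frac{2}{1-1/e}\big)^{-1}$ for a knapsack. Boehmer [6] bounded the gap of the configuration LP by $5$ under any number of matroids. This estimates the optimum within $O(p)$ for $p$ matroids, but does not produce a partition.

**Block-specific functions.** Bezáková and Dani [5] proved hardness above $1/2$ for additive functions, and [6] still records this as the best bound for that case. We know of no stronger bound for submodular functions. An $n^{\epsilon}$-factor approximation is known [2], and $1-1/e-\epsilon$ is achievable for constant $m$ [9].

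**Borrowed techniques.** We use Feige's hardness of maximum coverage [11] and Zuckerman's hardness of independent set [19]. The passage from independent sets to packing with congestion is due to Chekuri and Khanna [8]. Elements that are large for one block and small for another appear in [4, 7]. Tightly fitting vector weights are a standard device in vector packing reductions [17]. Our local search adapts the truncated potential that Ghodsi et al. [14] used for XOS valuations.

## 3 Preliminaries and Formulation

Let $V$ be a ground set of $n$ elements. All set functions are normalized, monotone and submodular, and $f(v|S)=f(S\cup\{v\})-f(S)$. For a down-closed family $\mathcal C\subseteq 2^V$, let $\Pi(V,m,\mathcal C)$ be the set of tuples of $m$ pairwise disjoint members of $\mathcal C$. As in [18], elements may stay unassigned. The *homogeneous* problem is

$$OPT=\max_{\pi\in\Pi(V,m,\mathcal C)}\ \min_{A\in\pi} f(A). \tag{1}$$

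The unconstrained *heterogeneous* problem is

$$OPT=\max_{(A_1,\dots,A_m)\in\Pi(V,m,2^V)}\ \min_{j\in[m]} f_j(A_j). \tag{2}$$

In both, $m$ is part of the input.

A *knapsack constraint* bounds the total weight of a block, for nonnegative weights. A cardinality constraint is the case of unit weights. A down-closed family is a *$p$-system* if, within any subset of $V$, the sizes of any two maximal feasible sets differ by a factor of at most $p$. An intersection of $p$ matroids is a $p$-system.

In a *weighted coverage function*, each element covers a subset of a weighted universe, and a set is worth the total weight it covers.

The reductions start from two gap problems.

**Lemma 1 (Maximum Coverage [11]; see also [12]).** *For every constant $\beta\in(1-1/e,1)$ there is an integer $g$ for which the following holds. Given a universe $\Omega$, an integer $k$, and $N$ subsets of $\Omega$, each of size at most $|\Omega|/k$, with $k\le N\le gk$, it is NP-hard to distinguish:*

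- *YES: some $k$ of the subsets cover $\Omega$.*
- *NO: any $k$ of the subsets cover at most $\beta|\Omega|$ points.*

The size conditions hold in Feige's construction. There, $k$ counts the pairs of a prover and a question, and each pair has a constant number of answers, with one subset per answer.

**Lemma 2 (Packing with Congestion, after [8]).** *Fix an integer $D\ge2$. Given nonempty sets $E_1,\dots,E_h$ of resources from $[R]$ and an integer $t\le h$, it is NP-hard to distinguish:*

- *YES: there are $t$ indices $u$ whose sets $E_u$ are pairwise disjoint.*
- *NO: for any $t$ indices, some resource belongs to at least $D$ of their sets.*

## 4 Chain Based Hardness Results

**Theorem 1 (Knapsack Constrained Hardness).** *Fix $\epsilon>0$. Consider Eq. (1) with an explicit weighted coverage function, one cardinality constraint, and two further knapsack constraints with integer weights written in binary. It is NP-hard to distinguish $OPT=1$ from*
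$$OPT\le\frac{2(e-1)}{3e-2}+\epsilon .$$

For $m=1$ and any constant number of knapsacks, Kulik, Shachnai and Tamir [16] achieve $1-1/e-\epsilon$. Theorem 1 therefore separates partitioning from selecting one block.

**Theorem 2 (Heterogeneous Hardness).** *Fix $\epsilon>0$. Consider Eq. (2) with explicit weighted coverage functions. It is NP-hard to distinguish $OPT=1$ from*
$$OPT\le\frac{e-1}{2e-1}+\epsilon .$$

In both constructions, each resource of Lemma 2 becomes a *pool* of elements, which is a copy of the coverage instance. Each set $E_u$ becomes a *chain*, with one link for each of its resources. Adjacent links compete for single elements called *keys*. A *wildcard* element releases an entire chain from its pools, but there are only enough wildcards to release $h-t$ chains. In each of the other chains, every link must draw on its own pool.

The constants come from balancing the ways in which a link can fall short. In Theorem 2, a link has one key of value $c$ and a pool of value $1-c$. In a NO instance, it gets at most $\beta(1-c)$ without the key, and about $c$ when its pool is congested. These agree at $c=\beta/(1+\beta)$.

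In Theorem 1, blocks have no identity. A link is instead specified by two keys, whose unused knapsack capacity selects the pool. The balance becomes $c+\beta(1-2c)=2c$.

## 5 Min-Block Replacement Based Algorithms

The algorithm repeatedly rebuilds the weakest block. The new block may take elements from the others, at a price that bounds the damage done.

Discard all elements $v$ with $\{v\}\notin\mathcal C$. For a target $T>0$, let $\bar f=\min\{f,\frac52T\}$, which is monotone and submodular. Given prices $y\in\mathbb R_{\ge0}^V$, call a set $S\in\mathcal C$ *improving* if

$$\bar f(S)-y(S)\ge T. \tag{3}$$

**Algorithm 1: Min-Block Replacement**

*Input:* $f$, $V$, $m$, $\mathcal C$, target $T$, accuracy $\epsilon$.

1. Give each element with $f(v)\ge T$ a block of its own, and remove that element and block. Stop if all $m$ blocks are filled.
2. Let the remaining blocks $A_1,\dots,A_{m'}$ be empty.
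3. While the minimum block $A_{j^*}$ has value below $(1-\epsilon)T$:
   - Order each other block arbitrarily, and set $y(v)=\bar f(v\,|\,\text{predecessors of }v\text{ in its block})$. All other remaining elements have price $0$.
   - Look for an improving set $S$ of remaining elements. If none is found, report failure.
   - Set $A_{j^*}=S$, and $A_j=A_j\setminus S$ for $j\ne j^*$.
4. Return all blocks.

**Theorem 3 (Constrained Min-Block Replacement).** *Fix $\epsilon>0$. Given value and membership oracles, Alg. 1 with a search over $T$ approximates Eq. (1) in polynomial time with the following ratios.*

*(a) If $\mathcal C$ is a $p$-system, the ratio is $(1-\epsilon)/(p+6)$.*

*(b) If $\mathcal C$ is down-closed and $\max\{f(S):S\in\mathcal C,\ y(S)\le b\}$ has a polynomial-time $\gamma$-approximation for all $y,b\ge0$, the ratio is $(1-\epsilon)\gamma/5$.*

Part (a) is asymptotically optimal as $p$ grows. Even for $m=1$, the ratio $1/p+\epsilon$ for $p$-systems requires superpolynomially many queries [1].

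Maximization under one matroid and a constant number of knapsacks has a randomized $(1-1/e-\epsilon)$-approximation [9]. Repeating it so that it succeeds with high probability, and applying part (b), gives the following.

**Corollary 1 (Matroid and Knapsack Constraints).** *For one matroid and a constant number of knapsack constraints, Eq. (1) has a randomized polynomial-time $\big(\frac{1-1/e}{5}-\epsilon\big)$-approximation.*

## 6 Conclusions

For three knapsack constraints, the best ratio achievable in randomized polynomial time lies between $0.126$ and $0.559$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. It is thus a constant strictly below the single-block ratio. We do not determine this constant.

Theorem 1 uses weights with polynomially many bits and exact capacities. It does not cover polynomially bounded weights, a single knapsack, or a single matroid. Theorem 2 relies on coverage functions and gives no new bound for additive functions.

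## A Proofs for Chain Based Hardness Results

*Proof of Lemma 2.* Zuckerman [19] proved that for every constant $\delta>0$, it is NP-hard to distinguish $h$-vertex graphs with independence number at least $h^{1-\delta}$ from those with independence number at most $h^\delta$. Take $\delta=1/(2D)$ and $t=\lceil h^{1-\delta}\rceil$. We may assume $h\ge2^{4D}$.

Create one resource for each clique on $D$ vertices, and one private resource for each vertex. Let $E_u$ consist of the private resource of $u$ and the cliques containing $u$. There are at most $h^D+h$ resources.

The vertices of an independent set have pairwise disjoint sets $E_u$. This gives the YES case.

In the NO case, let $s=\lfloor h^\delta\rfloor$. By the Erdős–Szekeres bound for Ramsey numbers, any $\binom{s+D-1}{D-1}$ vertices contain a clique of size $D$ or an independent set of size $s+1$. The latter is excluded, and

$$\binom{s+D-1}{D-1}\le(s+1)^{D-1}\le 2^Dh^{1/2}\le h^{3/4}\le t .$$

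So any $t$ vertices contain a $D$-clique, and its resource belongs to $D$ of their sets. $\square$

**Common setup.** Assume $\epsilon<1/4$. Choose a rational $\beta$ with
$$1-1/e<\beta\le 1-1/e+\epsilon/2.$$
Let $g$ be given by Lemma 1, and put $D=\lceil 2g/\epsilon\rceil$.

Apply the reductions of Lemmas 1 and 2 to the same Boolean formula. The two resulting instances are either both YES or both NO. We may assume $k\ge4/\epsilon$, since otherwise enumeration solves the coverage instance and decides the formula. Hence

$$\frac2k\le\frac\epsilon2,\qquad \frac1D\le\frac gD\le\frac\epsilon2 . \tag{4}$$

For each resource $r\in[R]$, create a pool $P_r$ of $N$ elements, one for each subset in the coverage instance. For any set $S$ of elements, let $\operatorname{cov}(S)$ be the fraction of $\Omega$ covered by the pool elements in $S$. Each pool element adds at most $1/k$ to $\operatorname{cov}$.

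Write $\ell_u=|E_u|$ and $E_u=\{r(u,1),\dots,r(u,\ell_u)\}$. The pairs $(u,i)$ with $i\in[\ell_u]$ are the links of chain $u$. We give the simpler reduction first.

### A.1 Proof for the Heterogeneous Case

*Proof of Theorem 2.* Let $c=\beta/(1+\beta)$, so that $(1-c)\beta=c$.

**Construction.** The ground set consists of the pools, one key $z_{u,i}$ for each link, and $h-t$ wildcards. There are two kinds of blocks.

Each pool $P_r$ has $N-k$ *guard blocks*. Such a block has value $1$ if it meets $P_r$, and $0$ otherwise.

Each link $(u,i)$ has one block. Its *large elements* are the wildcards if $i=1$, and the single key $z_{u,i-1}$ if $i>1$. Its function is

$$f_{u,i}(S)=\begin{cases}1&\text{if $S$ contains a large element of $(u,i)$},\\ c\cdot\mathbf 1[z_{u,i}\in S]+(1-c)\operatorname{cov}(S\cap P_{r(u,i)})&\text{otherwise.}\end{cases} \tag{5}$$

This is a weighted coverage function. Its universe is $\Omega$, with total weight $1-c$, together with one extra point of weight $c$. The key $z_{u,i}$ covers the extra point, elements of $P_{r(u,i)}$ cover their subsets, and large elements cover everything. The construction has polynomial size, and all values are at most $1$.

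**YES case.** Select $t$ chains with pairwise disjoint resource sets. Each link $(u,i)$ of a selected chain receives $z_{u,i}$ and $k$ elements of $P_{r(u,i)}$ that cover $\Omega$. No pool serves two of these links, so each pool has at least $N-k$ elements left for its guards.

In each of the other $h-t$ chains, the first link receives a wildcard, and each later link $(u,i)$ receives $z_{u,i-1}$. The blocks are disjoint and all have value $1$.

**NO case.** Suppose every block has value greater than $c+\epsilon/2$. Every guard holds an element of its pool. Hence all link blocks together hold at most $k$ elements of each pool.

A link that holds neither a large element nor its own key therefore has value at most $(1-c)\beta=c$. It follows that

$$\text{a link $(u,i)$ that holds none of its large elements holds $z_{u,i}$.} \tag{6}$$

There are only $h-t$ wildcards, so in at least $t$ chains the first link has none. Call these chains *active*.

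In an active chain, link $1$ holds $z_{u,1}$ by Eq. (6). This deprives link $2$ of its only large element, so link $2$ holds $z_{u,2}$. By induction, no link of an active chain holds one of its large elements.

By Lemma 2, some resource $r$ belongs to $D$ active chains. The corresponding $D$ links share at most $k$ elements of $P_r$, so one of them holds at most $k/D$. By Eqs. (4) and (5), its value is at most $c+1/D\le c+\epsilon/2$. This is a contradiction.

Thus $OPT\le c+\epsilon/2$. The map $x\mapsto x/(1+x)$ has derivative at most $1$ for $x\ge0$, so $c\le\frac{e-1}{2e-1}+\epsilon/2$. $\square$

### A.2 Proof for the Knapsack Constraint Case

*Proof of Theorem 1.* Now let $c=\beta/(1+2\beta)$, so that $(1-2c)\beta=c$.

**Elements and objective.** Besides $P_1,\dots,P_R$, create a *public pool* $P_0$ with $m$ copies of every subset in the coverage instance, where
$$m=\sum_{u\in[h]}\ell_u+h-t$$
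is the number of blocks. Create two sets of $m$ keys each:

- $K_a$ contains a key $a_{u,i}$ for every link, and $h-t$ wildcards.
- $K_b$ contains a key $b_{u,i}$ for every link, and $h-t$ wildcards.

The common objective is the weighted coverage function

$$f(S)=c\cdot\mathbf 1[S\cap K_a\ne\emptyset]+c\cdot\mathbf 1[S\cap K_b\ne\emptyset]+(1-2c)\operatorname{cov}(S). \tag{7}$$

**Constraints.** A block may contain at most $k+2$ elements. We write the two knapsack weights of an element as a vector, and compare vectors coordinatewise. Put

$$M=k+1,\quad Z=M^{R+1},\quad H=kZ,\quad L=1+\max_u\ell_u,\quad W=(h+1)LH .$$

The capacity is $(W,W)$. Every element of $P_r$ has weight $d_r$, where

$$d_0=(Z,Z),\qquad d_r=(M^r,\,M^{R+1-r})\quad\text{for }r\in[R].$$

Each key has a position $q$. The wildcards of $K_a$ are at $(0,0)$, those of $K_b$ are at $(W,W)$, and

$$q(a_{u,i})=H\cdot\big(uL+i,\ (h+1-u)L+i\big),\qquad q(b_{u,i})=q(a_{u,i})+k\,d_{r(u,i)} . \tag{8}$$

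The coordinates of $q(a_{u,i})$ lie in $[H,W-H]$. For $r\in[R]$, those of $kd_r$ are less than $Z\le H$. So all positions lie in $[0,W]^2$.

A key $a\in K_a$ has weight $q(a)$, and a key $b\in K_b$ has weight $(W,W)-q(b)$. Thus $a$ and $b$ fit together exactly when $q(a)\le q(b)$, and they leave the *residual capacity* $q(b)-q(a)$.

All weights are nonnegative integers with $O(R\log k+\log(hL))$ bits, so the construction has polynomial size. It has two properties.

**Property 1.** *The keys $a_{u',j}$ and $b_{u,i}$ fit together only if $u'=u$ and $j\le i$.*

The coordinates of $q(a_{u',j})$ and $q(a_{u,i})$ are multiples of $H$, while those of $kd_{r(u,i)}$ are less than $H$. So fitting requires $q(a_{u',j})\le q(a_{u,i})$. Since $1\le i,j<L$, the first coordinate excludes $u'>u$, and the second excludes $u'<u$. For $u'=u$, the inequality says $j\le i$.

**Property 2.** *For $r\in[R]$, a pool element of weight at most $kd_r$ belongs to $P_r$.*

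Recall that $M>k$. An element of $P_0$, or of $P_{r'}$ with $r'>r$, exceeds $kd_r$ in the first coordinate. An element of $P_{r'}$ with $1\le r'<r$ exceeds it in the second.

**YES case.** Select $t$ chains with pairwise disjoint resource sets. For each link $(u,i)$ of a selected chain, form a block from $a_{u,i}$, $b_{u,i}$ and $k$ elements of $P_{r(u,i)}$ that cover $\Omega$. By Eq. (8), its weight is exactly $(W,W)$. No pool is used twice.

Give each other chain $u$ one wildcard $a^*\in K_a$ and one wildcard $b^*\in K_b$. Form the $\ell_u+1$ pairs

$$(a^*,b_{u,1}),\ (a_{u,1},b_{u,2}),\ \dots,\ (a_{u,\ell_u-1},b_{u,\ell_u}),\ (a_{u,\ell_u},b^*).$$

Each pair has residual capacity at least $(H,H)=kd_0$. Complete it with its own copy of the cover from $P_0$. This gives $m$ disjoint feasible blocks in total, each of value $1$.

**NO case.** Suppose there are $m$ disjoint feasible blocks, each of value greater than $2c+\epsilon/2$.

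By the cardinality constraint, every block has $\operatorname{cov}\le\beta+2/k$. A block that misses $K_a$ or $K_b$ would therefore have value at most

$$c+(1-2c)\beta+\frac2k\le 2c+\frac\epsilon2 .$$

So every block meets both sets. Since $|K_a|=|K_b|=m$, the blocks pair the keys in a perfect matching between $K_a$ and $K_b$.

Call chain $u$ *active* if none of its keys $b_{u,i}$ is paired with a wildcard. There are only $h-t$ wildcards in $K_a$, so at least $t$ chains are active.

In an active chain, Property 1 forces $b_{u,1}$ to be paired with $a_{u,1}$. If $b_{u,j}$ is paired with $a_{u,j}$ for all $j<i$, then $a_{u,i}$ is the only partner left for $b_{u,i}$. By induction, every link of an active chain has its two keys in one block. That block has residual capacity $kd_{r(u,i)}$. By Property 2, all its pool elements come from $P_{r(u,i)}$.

By Lemma 2, some resource $r$ belongs to $D$ active chains. Hence $D$ distinct blocks take pool elements only from $P_r$. As $|P_r|\le gk$, one of them holds at most $gk/D$ pool elements. Its value is at most $2c+g/D\le2c+\epsilon/2$. This is a contradiction.

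Thus $OPT\le2c+\epsilon/2$. The map $x\mapsto2x/(1+2x)$ has derivative below $1$ for $x\ge1/2$, so $2c\le\frac{2(e-1)}{3e-2}+\epsilon/2$. $\square$

## B Proofs for Min-Block Replacement Based Algorithms

**Lemma 3 (Progress and a Cheap Optimal Block).** *Alg. 1 makes at most $5m/(2\epsilon)$ replacements. In every iteration, the remaining elements contain a set $O\in\mathcal C$ with $f(O)\ge OPT$ and $y(O)\le\frac52T$.*

*Proof.* For $j\ne j^*$ we have $y(A_j)=\bar f(A_j)$. By submodularity, $\bar f(A_j\setminus S)\ge y(A_j\setminus S)$. So a replacement costs the other blocks at most $y(S)$ in total.

By Eq. (3), the potential $\sum_j\bar f(A_j)$ increases by at least $T-(1-\epsilon)T=\epsilon T$. It never exceeds $\frac52mT$, which bounds the number of replacements. All blocks stay feasible because $\mathcal C$ is down-closed.

Step 1 removes $m-m'$ elements, so at least $m'$ optimal blocks are untouched, as in Lemma 5 of [18]. These blocks are disjoint, and the total price is at most $\frac52m'T$. One of them therefore has price at most $\frac52T$. $\square$

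*Proof of Theorem 3.* We show how to find an improving set whenever $T$ is small enough. All remaining elements have $f(v)<T$. We use the set $O$ of Lemma 3 and the inequality

$$\min\{x,\tfrac52T\}-\tfrac x2\ge T\qquad\text{for }2T\le x\le3T. \tag{9}$$

**Part (a).** Assume $(p+6)T\le OPT$. Start with $S=\emptyset$. Repeatedly add an element $v$ that keeps $S$ feasible and maximizes the score $f(v|S)-2y(v)$. Stop when $f(S)\ge2T$, or when no feasible addition has positive score. Throughout, $y(S)\le f(S)/2$.

If $f(S)\ge2T$, then $f(S)<3T$, and Eq. (9) shows that $S$ is improving.

Otherwise, we follow the standard greedy analysis for $p$-systems [10, 13]. Let $S_i$ consist of the first $i$ chosen elements, and let $s_i$ be the score of the $i$-th. Submodularity and down-closedness give $s_1\ge s_2\ge\dots>0$. Put
$$\Delta=\sum_is_i=f(S)-2y(S).$$

Let $O^+$ be the set of elements of $O\setminus S$ with positive score at the end. None of them can be added to $S$. For $o\in O^+$, let $i(o)\ge1$ be the least $i$ with $S_i\cup\{o\}\notin\mathcal C$. Then $o$ was a candidate in step $i(o)$, so its final score is at most $s_{i(o)}$.

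The set $S_i$ is a maximal feasible subset of $S_i\cup\{o\in O^+:i(o)\le i\}$, and every subset of $O$ is feasible. By the $p$-system property, at most $p\cdot i$ elements have $i(o)\le i$. Since the $s_i$ are nonincreasing, summation by parts gives $\sum_{o\in O^+}s_{i(o)}\le p\Delta$. Therefore

$$f(O)-f(S)-2y(O)\le\sum_{o\in O\setminus S}\big(f(o|S)-2y(o)\big)\le p\Delta .$$

It follows that $f(S)+p\Delta\ge OPT-5T\ge(p+1)T$. Using $f(S)<2T$, $\Delta\le f(S)$ and $p\ge1$, we get

$$\bar f(S)-y(S)=\frac{f(S)+\Delta}{2}\ge\frac{f(S)+p\Delta}{p+1}\ge T .$$

**Part (b).** Assume $5T\le\gamma\, OPT$. Run the given approximation algorithm with budget $\frac52T$, pricing the removed elements above the budget. By Lemma 3, it returns $X\in\mathcal C$ with $f(X)\ge5T$ and $y(X)\le\frac52T$.

Order $X$ arbitrarily, and let $\mu(v)$ be the marginal value of $v$ under $f$ given its predecessors. Then $\mu(X)=f(X)$ and $0\le\mu(v)<T$. By submodularity, $f(S)\ge\mu(S)$ for all $S\subseteq X$.

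Discard the elements with $\mu(v)=0$, and sort the rest by nondecreasing $y(v)/\mu(v)$. Every prefix $S$ satisfies $y(S)\le\mu(S)/2$. The shortest prefix with $\mu(S)\ge2T$ has $\mu(S)<3T$, so it is improving by Eq. (9).

**Choosing $T$.** Let $\sigma$ be the $m$-th largest value of a feasible singleton, or $0$ if there are fewer than $m$. Then $\sigma\le OPT\le n\sigma$, where the upper bound holds because some optimal block avoids the $m-1$ best singletons. The case $\sigma=0$ is trivial.

Otherwise, try every $\tau=(1+\epsilon)^i\sigma$ in $[\sigma,n\sigma]$. Use $T=\tau/(p+6)$ in part (a) and $T=\gamma\tau/5$ in part (b), and return the best successful run. One guess satisfies $OPT/(1+\epsilon)\le\tau\le OPT$. Its run never fails, and it ends with all blocks worth at least $(1-\epsilon)T$. Replacing $\epsilon$ by $\epsilon/2$ gives the stated ratios. $\square$
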